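# Sharp approximation rates for nonparametric estimation of Hawkes processes with RKHSs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the estimator of Bonnet and Sangnier for nonlinear multivariate Hawkes processes with interaction functions in a reproducing kernel Hilbert space (RKHS). The estimator replaces integrals by Riemann sums with $M$ nodes and the ReLU link by a softplus with parameter $\omega$. The known bound on the resulting loss is $O(1/M)+O(1/\omega)$.

For the usual universal kernels, we show that the same estimator loses $O(M^{-2}+\omega^{-1})$ in log-likelihood, and $O(M^{-2}+\omega^{-4})$ when the fitted predictors cross zero transversally. All three exponents are optimal. Upper bounds are also given for least squares.

We then let the horizon $T$ grow, with the Gaussian kernel. The discretization term drops from $T^3/M$ to $T^{2+o(1)}/M^2$, and the representer form, so far justified only for surrogate criteria, holds for the exact likelihood up to a negligible error. Under margin conditions, the critical order of $\omega$ is $\sqrt T$.

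## 1 Introduction

Hawkes processes (Hawkes, 1971) describe events whose rate depends on earlier events. Their nonlinear version (Brémaud and Massoulié, 1996) passes a signed linear predictor through a link function, usually the ReLU. It can therefore express inhibition, such as the refractory period of a neuron. In exchange, the likelihood contains an integral with no closed form and is not smooth.

Bonnet and Sangnier (2024) proposed to estimate the interaction functions of such processes in an RKHS. Their method rests on three approximations: a finite representer form, a Riemann sum and a softplus link. Their Propositions 4 and 5 bound the impact of the last two by $O(1/M)+O(1/\omega)$. For maximum likelihood, the bound assumes that the estimator has a finite exact log-likelihood. When the number of events is proportional to $T$, it is small only if $M\gg T^3$, although their experiments succeed with $M$ of order $T$.

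We sharpen this analysis without changing the estimator.

- For fixed data, we replace the finiteness assumption by an explicit condition on $\omega$, and prove second-order rates in $M$ and up to fourth-order rates in $\omega$ (Propositions 1 to 3).
- For a growing horizon, we control all three approximations. Under a margin condition, $M=T^{1+\varepsilon}$ and $\omega=T^{1/2+\varepsilon}$ make the total loss of log-likelihood vanish (Propositions 4 and 5).
- We show that these exponents cannot be improved for maximum likelihood (Propositions 6 and 7).

## 2 Related work

Penalized likelihood estimation of point process filters in function spaces was studied by Hansen (2010), and online estimation in an RKHS by Yang et al. (2017). The representer theorem of Bonnet and Sangnier (2024) for the likelihood concerns the surrogate of Lemonnier and Vayatis (2014), which drops the link from the integral. Kim and Iwata (2026) later obtained an exact representer theorem for least squares with the identity link. Mummalaneni and Jain (2026) keep the ReLU link but use finitely many random features, and bound the errors of a midpoint rule and of a softplus applied to the negative part of the predictor.

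Better quadrature rules for point process likelihoods were proposed by Citi et al. (2014) and Mena and Paninski (2014). The result closest to our rate in $M$ is due to Staerman et al. (2023). They bound the parameter error of a discretized least-squares estimator by the step size, for a linear parametric model with a $C^2$ loss, a unique minimizer and a positive definite Hessian. Our parameter is infinite-dimensional, and none of these three properties need hold. As for smoothing, a density condition near the kink is known to reduce the bias of the softplus in other problems (Whitehouse et al., 2025).

Several of our tools are classical. Combining quadratic growth with a Lipschitz perturbation is standard (Bonnans and Shapiro, 2000), as is deriving error bounds from the lemma of Hoffman (1952); see Luo and Tseng (1992). The coupling through a dominating linear process follows Costa et al. (2020), and the bracketing of likelihood ratios follows Wong and Shen (1995). To our knowledge, the rates below and the threshold $\sqrt T$ are new for this estimator. Proofs are in Appendices A to D.

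## 3 Inference of Hawkes processes

We observe $N_T\ge1$ events at times $t_n\in(0,T)$, with types $j_n\in\{1,\dots,d\}$. Fix $A>0$ and call $[t-A,t)$ the *window* of $t$. Let $\mathcal H$ be an RKHS with continuous kernel $k$. For $\theta=(\mu,h,b)\in\mathbb R^d\times\mathcal H^{d^2}\times\mathbb R^{d^2}$, set $g_{j\ell}=h_{j\ell}+b_{j\ell}$ and define the predictors

$$u^{(j)}(t)=\mu_j+\sum_{n:\,0<t-t_n\le A}g_{jj_n}(t-t_n),\qquad u_n=u^{(j_n)}(t_n).$$

The conditional intensities are the positive parts $u^{(j)}_+$. The points $t_n$ and $t_n+A$ cut $(0,T]$ into at most $2N_T+1$ intervals $(s,s']$, called *pieces*, on which the predictors are continuous.

Let $\Delta=T/M$, $Qf=\Delta\sum_{m=0}^{M-1}f(m\Delta)$ and $\varphi_\omega(x)=\log(1+e^{\omega x})/\omega$. Unless stated otherwise, time integrals are over $[0,T]$. When the superscript $j$ is omitted, $\int$ and $Q$ include a sum over $j$. The exact and approximate criteria are

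$$L(\theta)=\int u_+-\sum_n\log (u_n)_+,\qquad L_{M,\omega}(\theta)=Q\varphi_\omega(u)-\sum_n\log\varphi_\omega(u_n),$$

$$J(\theta)=\int u_+^2-2\sum_n(u_n)_+,\qquad J_{M,\omega}(\theta)=Q\varphi_\omega^2(u)-2\sum_n\varphi_\omega(u_n).$$

Given $B,C>0$, they are minimized over

$$\Omega=\Big\{\theta:\ 0\le\mu_j\le B,\ |b_{j\ell}|\le B,\ \|h\|^2:=\sum_{j,\ell}\|h_{j\ell}\|_{\mathcal H}^2\le C^2\Big\}.$$

Minimizers exist, because $\Omega$ is weakly compact and weak convergence in $\Omega$ implies uniform convergence of the predictors.

Let $\kappa_\ell(t)$ be the sum of $k(\cdot,t-t_n)$ over the events of type $\ell$ in the window of $t$. The representer form of Bonnet and Sangnier is the subset $\Omega_\parallel\subset\Omega$ on which each $h_{j\ell}$ lies in the span of $\int\kappa_\ell$ and of the $\kappa_\ell(t_n)$ with $j_n=j$.

We write $\bar\theta$ for any minimizer of the exact criterion on $\Omega$, and $\hat\theta$ for any minimizer of the approximate one. Their predictors are $\bar u$ and $\hat u$. For a kernel with $k(x,x)\le\kappa^2$ and Lipschitz constant $L_k$, and assuming $L(\hat\theta)<\infty$, the bound of Bonnet and Sangnier reads

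$$L(\hat\theta)-L(\bar\theta)\le\frac TM\big(L_kCdTN_T+4(\kappa C+B)dN_T\big)+\frac{2\log2}{\omega}\Big(dT+\frac{N_T}{\delta}\Big),\tag{1}$$

where $\delta$ is an unspecified lower bound on the $\hat u_n$ and $\bar u_n$. Our first result makes $\delta$ explicit.

**Proposition 1 (Finiteness of the exact likelihood).** *Let $\delta=1/(8T+4N_T/B)$. Every minimizer of $L$ on $\Omega$ satisfies $\min_n\bar u_n\ge\delta$. If $\omega\ge1/\delta$, then for every $M$, every minimizer of $L_{M,\omega}$ on $\Omega$ or $\Omega_\parallel$ satisfies $\min_n\hat u_n\ge\delta$.*

### 3.1 Fixed horizon

For a Lipschitz function $f$ on an interval $I$, let $[f]_I=\|f'\|_{\infty}+\mathrm{TV}_I(f')$, where TV is the total variation. We use the following assumptions.

- **(K1)** $\sup_{y\in[0,A]}[k(\cdot,y)]_{[0,A]}<\infty$.
- **(K2)** $\mathcal H$ is dense in $C([0,A])$.
- **(K3)** Restriction to $[0,A]$ maps $\mathcal H$ continuously into $C^2([0,A])$.

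The Gaussian kernel satisfies all three. Matérn kernels satisfy (K1) and (K2) for every smoothness $\nu\ge1/2$, including the Laplace kernel, and (K3) for $\nu>2$.

A parameter is *transversal* if, on every piece, each predictor extended to the closure of the piece has only simple zeros, none of them at an endpoint.

**Proposition 2 (Approximation rate for maximum likelihood estimation).** *Assume (K1) and (K2), and that $0<t_n-t_m\le A$ for some pair of events. There is a constant $c$ such that, for all large enough $M$ and $\omega$, every minimizer $\hat\theta$ of $L_{M,\omega}$ on $\Omega$ satisfies*

$$L(\hat\theta)-L(\bar\theta)\le c\,(M^{-2}+\omega^{-1}).$$

*If moreover (K3) holds and all minimizers of $L$ on $\Omega$ are transversal, then*

$$L(\hat\theta)-L(\bar\theta)\le c\,(M^{-2}+\omega^{-4}).$$

**Proposition 3 (Approximation rate for least-squares estimation).** *Assume (K1) and (K2), and that every minimizer of $J$ on $\Omega$ has some intensity that is positive at a time with nonempty window. There is a constant $c$ such that, for all large enough $M$ and $\omega$, every minimizer $\hat\theta$ of $J_{M,\omega}$ on $\Omega$ satisfies*

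$$J(\hat\theta)-J(\bar\theta)\le c\,(M^{-2}+\omega^{-2}).$$

*If moreover (K3) holds and all minimizers of $J$ on $\Omega$ are transversal, then $\omega^{-2}$ can be replaced by $\omega^{-4}$.*

The constants and thresholds depend on the data and on $k,A,B,C$. No relation between $M$ and $\omega$ is required, and minimizers need not be unique.

The Riemann sum itself is only first-order accurate, since the intensities jump. However, its first-order error is a Lipschitz function of the parameter, so most of it cancels when two nearby parameters are compared. The required curvature is not assumed: it is proved, starting from the fact that (K2) forces the norm constraint to be active.

### 3.2 Growing horizon

Let now $k(x,y)=e^{-\gamma(x-y)^2}$ and $T\to\infty$, with $d,\gamma,A,B,C$ fixed. The data come from a Hawkes process $N$ with ReLU link, started empty at time $0$. It has baselines $\mu_j^*>0$, bounded measurable interaction functions $g^*_{j\ell}$ on $(0,A]$, and predictor $u^*$.

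- **(H1)** The matrix $\big(\int_0^A(g^*_{j\ell})_+\big)_{j,\ell}$ has spectral radius less than $1$.
- **(H2)** Each $\mu_j^*+g^*_{j\ell}$ is bounded below by a positive constant on some subinterval $U_{j\ell}$ of $(0,A)$.
- **(H3)** The process has a parameter $\theta^*\in\Omega$ with $\max_j\mu_j^*<B$. For some $c$, $\mathbb P(|u^{*(j)}(t)|\le x)\le cx$ for all $j$, all $x>0$ and all large $t$.

Assumptions (H1) and (H2) allow refractory periods and do not require the model to be well specified.

The parameters $M,\omega\ge1$ are deterministic and bounded by a fixed power of $T$. A quantity is *negligible* if it is $O(T^{-D})$ for every $D$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. We write $X\prec Y$ if, for every $\epsilon>0$, $|X|\le T^{\epsilon}Y$ w.h.p. Finally,

$$|\theta|=\max_{j,\ell}\ \max\Big(|\mu_j|,\ \sup_{[0,A]}|g_{j\ell}|\Big).$$

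**Proposition 4 (Approximate representer theorem for the exact likelihood).** *Assume (H1) and (H2), and let $\theta^\parallel\in\Omega_\parallel$ be obtained from $\theta$ by orthogonal projection of each $h_{j\ell}$. Then, w.h.p., both $\sup_{\theta\in\Omega}|\theta-\theta^\parallel|$ and $\min_{\Omega_\parallel}L-\min_\Omega L$ are negligible.*

**Proposition 5 (Approximation rate for long observations).** *Assume (H1) and (H2), fix $\varepsilon>0$, and let $\hat\theta$ minimize $L_{M,\omega}$ on $\Omega$ or on $\Omega_\parallel$.*

*(i) If $\omega\ge T^{1+\varepsilon}$, then*

$$L(\hat\theta)-L(\bar\theta)\prec\min\Big(\frac TM,\frac{T^2}{M^2}\Big)+\frac T\omega.$$

*(ii) If (H3) holds, $M\ge T^{1+\varepsilon}$ and $\omega\ge T^{1/2+\varepsilon}$, then*

$$L(\hat\theta)-L(\bar\theta)\prec\frac{T^2}{M^2}+\frac{\sqrt T}{\omega}\qquad\text{and}\qquad|\hat\theta-\theta^*|\prec T^{-1/2}.$$

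With $M$ proportional to $T$, the discretization term is of order $T^2$ in (1) and $T^{o(1)}$ in (i). Since $\bar\theta$ is optimal over all of $\Omega$, the case of $\Omega_\parallel$ accounts for the three approximations together.

## 4 Optimality of the rates

### 4.1 Fixed data

Two events are enough to attain each exponent of Proposition 2.

**Proposition 6 (Lower bounds for a fixed horizon).** *Let $k(x,y)=e^{-(x-y)^2}$, $A=1$ and $T=3$, with events at times $1$ and $2$. In each case below, one can choose $d$, the types, $B$, $C$ and $c>0$ so that the claim holds for all large $M$ and $\omega$.*

*(i) All minimizers of $L$ are transversal, and $L(\hat\theta)-L(\bar\theta)\ge cM^{-2}$.*

*(ii) All minimizers of $L$ are transversal, and $L(\hat\theta)-L(\bar\theta)\ge c\,\omega^{-4}$ whenever $M\ge\omega^3$.*

*(iii) $L(\hat\theta)-L(\bar\theta)\ge c\,\omega^{-1}$.*

### 4.2 Random data

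We return to the setting of Section 3.2. The next assumption says that some intensity does approach zero.

- **(H4)** For some $j$ and $c>0$, $\mathbb P(0<u^{*(j)}(t)\le x)\ge cx$ for all $x\in(0,1]$ and all large $t$.

For example, take $d=1$ and the refractory interaction $g^*=-\beta k(\cdot,-1)$, where $\beta k(A,-1)<\mu^*<\beta k(0,-1)$, $\beta\le C$ and $\mu^*<B$. Assumptions (H1) and (H2) are clear. The process is a thinning of a Poisson process and $(g^*)'$ is bounded below by a positive constant, so integrating over the position of one event gives (H3). Windows with a single event give (H4).

**Proposition 7 (Lower bounds for long observations).** *Let $M\ge T$ and $\varepsilon>0$, and let $\hat\theta$ be as in Proposition 5.*

*(i) Under (H1) to (H4), if $\omega\le T^{1/2-\varepsilon}$, then w.h.p.*

$$L(\hat\theta)-L(\bar\theta)\ge T^{1-\varepsilon}/\omega^2\ge T^\varepsilon,$$

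*where the left-hand side may be infinite.*

*(ii) Let $N$ be a univariate Poisson process of rate $\mu^*\in(0,B)$. Assume that $C<B$, that $\omega\ge T^{1+\varepsilon}$, and that the fractional part of $A/\Delta$ lies in $[1/4,3/4]$. Then*

$$\lim_{c\downarrow0}\ \liminf_{T\to\infty}\ \mathbb P\big(L(\hat\theta)-L(\bar\theta)\ge c\,T^2/M^2\big)=1.$$

Thus neither of the exponents $1$ and $1/2$ in the conditions of Proposition 5(ii) can be lowered.

## 5 Discussion

We have determined the worst-case orders in $M$ and $\omega$ of the likelihood error of the RKHS estimator, and the exponents at which both parameters must grow with the horizon. A nearly linear number of nodes is enough. The softplus parameter, by contrast, cannot stay fixed when (H1) to (H4) hold.

Some limitations remain. Unlike (1), Propositions 2 and 3 require (K1) and (K2), and their constants are not explicit. The results for a growing horizon concern the Gaussian kernel and the likelihood only. We do not claim optimality of the least-squares rates, or of the term $\sqrt T/\omega$ above the threshold.

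## A Proof of Proposition 1

Throughout the appendices, $c$ denotes positive constants that may change from line to line. Set

$$\sigma=\varphi_\omega',\qquad w=\sigma/\varphi_\omega,\qquad r(x)=\varphi_\omega(x)-x_+=\frac{\log(1+e^{-\omega|x|})}{\omega}\le\frac{e^{-\omega|x|}}{\omega}.$$

The function $r$ is even and maximal at $0$. The inequalities $e^y/(1+e^y)\le\log(1+e^y)\le e^y$ show that $w$ is decreasing, so that $L_{M,\omega}$ is convex, and that

$$\frac1{2(x_++1/\omega)}\le w(x)\le\min\Big(\omega,\frac1{x_+}\Big).\tag{2}$$

Fix $j$. Move row $j$ of $\hat\theta$ towards $\mu_j=B$, $h_{j\cdot}=0$, $b_{j\cdot}=0$, whose predictor is the constant $B$. This direction is feasible in both $\Omega$ and $\Omega_\parallel$. By optimality and convexity of $\varphi_\omega$,

$$\sum_{n:j_n=j}w(\hat u_n)(B-\hat u_n)\le Q\big[\sigma(\hat u^{(j)})(B-\hat u^{(j)})\big]\le T\varphi_\omega(B)\le2BT.$$

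Since $xw(x)\le1$, each $w(\hat u_n)$ is at most $2T+N_T/B=1/(4\delta)$. Then (2) gives $(\hat u_n)_+\ge2\delta-1/\omega\ge\delta$.

For $L$, the same direction gives $\sum_{n:j_n=j}(B/\bar u_n-1)\le BT$, hence $\bar u_n\ge\delta$. ∎

## B Proofs of Propositions 2 and 3

Let $Rf=Qf-\int f$.

**Lemma 8.** *(i) If $[f]_I<\infty$ on every piece $I$, then*

$$|Rf|\le(2N_T+3)\Delta\|f\|_\infty+\frac{\Delta^2}4\sum_I[f]_I.$$

*(ii) If $\Phi$ is convex and $C^2$, with $|\Phi'|\le D$ on the range of $v$, then $[\Phi\circ v]_I\le3D[v]_I$.*

*Proof.* (i) Let $S(t)=\Delta(1/2-\{t/\Delta\})$, where braces denote the fractional part. Then $\mathrm dS=\Delta\sum_m\delta_{m\Delta}-\mathrm dt$, and $P(t)=\int_0^tS$ lies in $[0,\Delta^2/8]$. On a piece $I=(s,s']$, two integrations by parts give

$$\int_If\,\mathrm dS=S(s')f(s')-S(s)f(s+)-Pf'\big|_{s+}^{s'-}+\int_{(s,s')}P\,\mathrm df'.$$

This is at most $\Delta\|f\|_\infty+\Delta^2[f]_I/4$ in absolute value. Sum over the pieces and add $\Delta(f(0)-f(T))$.

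(ii) For $f=\Phi\circ v$, we have $\mathrm df'=\Phi''(v)v'^2\,\mathrm dt+\Phi'(v)\,\mathrm dv'$. The first measure is nonnegative. Its mass is the increment of $f'$ minus $\int\Phi'(v)\,\mathrm dv'$, so it is at most $2D\|v'\|_\infty+D\,\mathrm{TV}(v')$. The claim follows. ∎

Part (ii) does not involve $\Phi''$, so it applies to $\varphi_\omega$ and $\varphi_\omega^2$ uniformly in $\omega\ge1$.

It suffices to show that every sequence of minimizers $\hat\theta$, with $M,\omega\to\infty$, has a subsequence along which the stated bound holds for some constant. We may therefore assume that $\hat\theta$ converges weakly.

The predictors of $\Omega$ are bounded and equicontinuous on the pieces, so the approximate integral terms converge uniformly on $\Omega$. Passing to the limit in the optimality inequality shows that the limit of $\hat\theta$ minimizes the exact criterion. We take it as $\bar\theta$. Let $\mathcal E$ be the excess of the exact criterion at $\hat\theta$. Then $\hat u\to\bar u$ uniformly and $\mathcal E\to0$.

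Write $z=(\mu,b)$. For the likelihood, the first-order condition provides measurable functions $a^{(j)}$ with values in $[0,1]$, equal to $1$ where $\bar u^{(j)}>0$ and to $0$ where $\bar u^{(j)}<0$, such that the linear form

$$G(\theta)=\int au-\sum_nu_n/\bar u_n=:G_z\cdot z+\langle G_h,h\rangle$$

is minimized over $\Omega$ at $\bar\theta$. Let $\chi(x)=x-1-\log x$. Every $\theta\in\Omega$ with $L(\theta)<\infty$ satisfies

$$L(\theta)-L(\bar\theta)=G_z\cdot(z-\bar z)+\langle G_h,h-\bar h\rangle+\int\big[(1-a)u_++au_-\big]+\sum_n\chi\Big(\frac{u_n}{\bar u_n}\Big).\tag{3}$$

All four terms are nonnegative, because $\Omega$ is the product of a box and a ball. This identity holds at any minimizer $\bar\theta$, for any data.

The criterion $J$ need not be convex. Pass to a subsequence on which $\mathcal S=\{n:\hat u_n>0\}$ is constant, and set $J_{\mathcal S}(\theta)=\int u_+^2-2\sum_{n\in\mathcal S}u_n$. This convex function dominates $J$ and equals it at $\hat\theta$ and $\bar\theta$. Hence $\bar\theta$ minimizes it on $\Omega$. In this case we set $G=\nabla J_{\mathcal S}(\bar\theta)$ and obtain

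$$\mathcal E\ge\langle G_h,\hat h-\bar h\rangle+\int(\hat u_+-\bar u_+)^2.\tag{4}$$

**Lemma 9.** *For both criteria, eventually $\|\hat h-\bar h\|^2\le c\,\mathcal E$, and $[\hat h_{j\ell}]_{[0,A]}+[\bar h_{j\ell}]_{[0,A]}\le c$ for all $j,\ell$.*

*Proof.* Let $(\Phi_1,\Phi_2)$ be $(\varphi_\omega,\log\varphi_\omega)$ or $(\varphi_\omega^2,2\varphi_\omega)$. For $\psi\in C([0,A])$, let $\Psi_\ell(t)$ be the sum of $\psi(t-t_n)$ over the events of type $\ell$ in the window of $t$. The gradient in $h$ of the approximate criterion at $\hat\theta$ is $\hat G_{j\ell}=\int k(\cdot,y)\,\hat\nu_{j\ell}(\mathrm dy)$, where

$$\int\psi\,\mathrm d\hat\nu_{j\ell}=Q\big[\Phi_1'(\hat u^{(j)})\Psi_\ell\big]-\sum_{n:j_n=j}\Phi_2'(\hat u_n)\Psi_\ell(t_n).$$

These measures have uniformly bounded total variation; for the likelihood, use Proposition 1.

Under either set of hypotheses, some $\bar u^{(j)}$ is positive on an interval of times whose windows contain a given event, of type $\ell$ say. Choose a nonzero continuous $\psi\ge0$, supported inside the corresponding interval of lags and vanishing at all differences of event times. The sum over events vanishes and $\Phi_1'\ge0$, so $\liminf\int\psi\,\mathrm d\hat\nu_{j\ell}>0$. By (K2), the same holds for some fixed $\psi\in\mathcal H$. Therefore $\liminf\|\hat G\|>0$.

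Optimality on the ball gives $\hat h=-C\hat G/\|\hat G\|$, so (K1) bounds $[\hat h_{j\ell}]_{[0,A]}$. This bound passes to the uniform limit $\bar h$.

The same argument, with $Q$ replaced by the integral and $\Phi_1'(\hat u)$ by $a$ or $2\bar u_+$, shows that $G_h\ne0$. Thus $\bar h=-CG_h/\|G_h\|$, and for $\|h\|\le C$,

$$\langle G_h,h-\bar h\rangle\ge\frac{\|G_h\|}{2C}\|h-\bar h\|^2.$$

We conclude by (3) or (4). ∎

**Lemma 10.** *For the likelihood, there is a minimizer $\tilde\theta$ of $L$ on $\Omega$, with functional part $\bar h$, such that $\|\hat\theta-\tilde\theta\|\le c\sqrt{\mathcal E}$.*

*Proof.* Adding $y$ to $z$ shifts $u^{(j)}$ on a piece $I$ by a linear form $p_{jI}(y)$, and shifts $u_n$ by a linear form $p_n(y)$. Set

$$\alpha_{jI}=-\operatorname*{ess\,sup}_{I\cap\{a^{(j)}<1\}}\bar u^{(j)},\qquad\beta_{jI}=\operatorname*{ess\,inf}_{I\cap\{a^{(j)}>0\}}\bar u^{(j)}.$$

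Both are nonnegative, and equal $+\infty$ if the set is null. Let $Y$ be the polyhedron of those $y$ for which $\bar z+y$ lies in the box and

$$G_z\cdot y\le0,\qquad p_n(y)=0\ \text{ for all }n,\qquad-\beta_{jI}\le p_{jI}(y)\le\alpha_{jI}\ \text{ for all }j,I.$$

It contains $0$. By (3), $(\bar z+y,\bar h)$ minimizes $L$ for every $y\in Y$.

Hoffman's lemma states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It remains to show that $\hat y=\hat z-\bar z$ violates each of them by at most $c\sqrt{\mathcal E}$.

The box constraints hold, and $G_z\cdot\hat y\le\mathcal E$ by (3). By Lemma 9, the contribution of $\hat h-\bar h$ to the predictors is bounded by some $\rho\le c\sqrt{\mathcal E}$. The last term of (3) gives $|\hat u_n-\bar u_n|\le c\sqrt{\mathcal E}$, so $|p_n(\hat y)|\le c\sqrt{\mathcal E}$.

Fix $(j,I)$ and drop these indices. Suppose that $s=p(\hat y)-\alpha-\rho>0$. Then $\hat u\ge\bar u+\alpha+s$ on $I$, and (3) gives

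$$\mathcal E\ge\int_I(1-a)(\bar u+\alpha+s)_+.$$

If $\bar u=-\alpha$ on a subset of $\{a<1\}$ of positive measure, this integral is at least $cs$.

Otherwise, $\bar u$ takes values below $-\alpha$ and arbitrarily close to it. By continuity, its range on $I$ contains an interval $(-\alpha-s_0,-\alpha)$. Since $\bar u$ is Lipschitz, the set $\{-\alpha-s/2<\bar u<-\alpha\}$ has measure at least $c\min(s,s_0)$, and $a=0$ on it.

As $s$ is bounded, $\mathcal E\ge cs^2$ in both cases. The constraint involving $\beta$ is symmetric. ∎

### Proof of Proposition 2

By Proposition 1, the event terms of $L$ and $L_{M,\omega}$ differ by $O(e^{-c\omega})$ at $\hat\theta$ and at $\tilde\theta$. Since $L_{M,\omega}(\hat\theta)\le L_{M,\omega}(\tilde\theta)$,

$$\mathcal E\le R\big[\varphi_\omega(\tilde u)-\varphi_\omega(\hat u)\big]+\int\big[r(\tilde u)-r(\hat u)\big]+O(e^{-c\omega}).\tag{5}$$

Lemmas 8 to 10 bound the first term by $c(\Delta\sqrt{\mathcal E}+\Delta^2)$. The second is at most $dT/\omega$. Solving for $\mathcal E$ proves the first claim.

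Assume now (K3) and transversality. By Lemmas 9 and 10, $\hat\theta$ and $\tilde\theta$ converge to $\bar\theta$ in norm. Moreover, $v=\tilde u-\hat u$ has $C^1$ norm at most $c\sqrt{\mathcal E}$ on each piece. The second term of (5) is the average of $\int r'(u)v$ over the predictors $u$ of the segment $[\hat\theta,\tilde\theta]$.

Choose a small fixed interval $U$ around each of the finitely many zeros of $\bar u$. Eventually, every such $u$ satisfies $|u|\ge c$ outside these intervals, while $|u'|\ge c$ on $U$ and $u(U)\supset[-c,c]$. The outside contributes $O(e^{-c\omega})$. On $U$, a change of variables gives

$$\int_Ur'(u)v=\int_{u(U)}r'(x)W(x)\,\mathrm dx,\qquad W=\frac{v}{|u'|}\circ u^{-1}.\tag{6}$$

By (K3), $W$ is $c\sqrt{\mathcal E}$-Lipschitz. Since $r'$ is odd and $|r'(x)|\le e^{-\omega|x|}$, the constant $W(0)$ contributes $O(e^{-c\omega})$, and the remainder at most $c\sqrt{\mathcal E}\,\omega^{-2}$. Thus

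$$\mathcal E\le c(\Delta+\omega^{-2})\sqrt{\mathcal E}+c\Delta^2+O(e^{-c\omega}),$$

which proves the second claim. ∎

### Proof of Proposition 3

Fix a component and a piece $I$. If $\bar u>0$ somewhere on $I$, then both predictors are eventually positive on a fixed subinterval. By Lemma 9, $\hat u-\bar u$ is constant on $I$ up to $O(\sqrt{\mathcal E})$. Hence (4) yields

$$\sup_I|\hat u-\bar u|\le c\sqrt{\mathcal E}.\tag{7}$$

If instead $\bar u\le0$ on $I$, then (4) and the uniform Lipschitz bound on $\hat u$ give $(\sup_I\hat u_+)^3\le c\,\mathcal E$. In both cases, $\sup_I|\hat u_+^2-\bar u_+^2|\le c\sqrt{\mathcal E}$.

Let $r_2(x)=\varphi_\omega^2(x)-x_+^2=2x_+r(x)+r(x)^2$. It satisfies

$$0\le r_2(x)\le c\,\omega^{-2}e^{-\omega|x|/2},\qquad|r_2'(x)|\le c\,\omega^{-1}e^{-\omega|x|/2}.$$

Optimality of $\hat\theta$ gives

$$\mathcal E\le R\big[\varphi_\omega^2(\bar u)-\varphi_\omega^2(\hat u)\big]+\int\big[r_2(\bar u)-r_2(\hat u)\big]+2\sum_n\big[r(\hat u_n)-r(\bar u_n)\big].$$

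By Lemmas 8 and 9, the first term is at most $c(\Delta\sqrt{\mathcal E}+\Delta\omega^{-2}+\Delta^2)$. The second is at most $c\,\omega^{-2}$. Each summand of the third is nonpositive if $\bar u_n=0$, and exponentially small otherwise. This proves the first claim.

In the transversal case, a piece on which $\bar u\le0$ has $\bar u\le-c$, so its contribution to the second term is exponentially small. On the other pieces, (7) holds, and $\int_I|r_2'(u)|\le c\,\omega^{-2}$ along the segment $[\hat\theta,\bar\theta]$ by the change of variables in (6). The second term is therefore at most $c\,\omega^{-2}\sqrt{\mathcal E}+O(e^{-c\omega})$, and the second claim follows. ∎

## C Proofs of Propositions 4 and 5

We write $\eta$ for negligible quantities, and set

$$\Lambda=\log^5T,\qquad V=\log^7T,\qquad p=\big\lceil\log T/\sqrt{\log\log T}\,\big\rceil.$$

Construct $N$ by thinning Poisson measures (Brémaud and Massoulié, 1996). With the same measures, let $N[s]$ be the process started empty at time $s\ge0$. Let $N^+$ be the linear process with baselines $\mu^*_j$ and interactions $(g^*_{j\ell})_+$, started empty at $0$. By induction on its points, $N^+$ contains every $N[s]$.

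Let $X_t$ be the configuration of lags and types in the window of $t$ for $N$. For $t\ge\Lambda$, let $X'_t$ be the same configuration for $N[t-\Lambda]$. The $X'_t$ are identically distributed, and $X'_t$ depends only on the Poisson measures over $[t-\Lambda,t)$.

**Lemma 11.** *Each interval of length $A$ is free of points of $N^+$ with probability at least $c$. Moreover, the following hold w.h.p. Every subinterval of $[0,T]$ of length $A+1$ contains at most $V$ points of $N^+$. For every $t\in[\Lambda,T]$, the processes $N$ and $N[t-\Lambda]$ agree from time $t-A$ on.*

*Proof.* The process $N^+$ is a Poisson cluster process (Hawkes and Oakes, 1974). Under (H1), cluster sizes have an exponential moment (Hansen et al., 2015). A cluster of size $m$ lasts at most $Am$. The number of clusters meeting an interval of length $A$ is Poisson with bounded mean, which proves the first claim.

W.h.p., all clusters born in $[0,T]$ have size at most $\log^2T$, and at most $\log^2T$ are born in each unit interval. This gives the bound $V$.

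After removal of the larger clusters, the configurations in intervals more than $A\log^2T$ apart are independent. An interval of length $\Lambda/4$ thus offers $c\log^3T$ independent chances of an empty subinterval of length $A$. By a union bound, w.h.p. every $[t-\Lambda,t-A]$ contains such a gap. At its end, $N$ and $N[t-\Lambda]$ both have an empty window, and they coincide afterwards. ∎

In particular, $N_T\prec T$, and w.h.p. the predictors of any $\theta,\theta'$ differ by at most $(V+1)|\theta-\theta'|$.

**Lemma 12.** *Consider a deterministic family of at most $\exp(\log^cT)$ measurable functions $F$, bounded by $1$ on configurations with at most $V$ points. Let $f(t)=F(X_t)$ and $m_F=\mathbb E[F(X'_\Lambda)\mathbf 1_{\#X'_\Lambda\le V}]$. Uniformly over the family:*

*(i) $\int f-Tm_F\prec\sqrt T$ and $Qf-Tm_F\prec T/\sqrt{\min(M,T)}$.*

*(ii) Suppose that $M\ge T$, and that $f$ has variation at most $1$ on any interval of length at most $1$ whose windows involve at most $V$ events in total. Then $Rf\prec\Delta\sqrt T$.*

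*Proof.* By Lemma 11, we may replace $X_t$ by $X'_t$ for $t\ge\Lambda$, and set $F=0$ on configurations with more than $V$ points.

For (i), cut the integral into unit blocks. Cut the Riemann sum into single terms if $\Delta>1$, and into blocks of $\lfloor1/\Delta\rfloor$ cells otherwise. The blocks after time $\Lambda$ split into $O(\Lambda)$ classes of independent variables. Hoeffding's inequality gives the bounds with a failure probability $\exp(-T^{c})$, which absorbs the union over the family. The initial blocks contribute $O(\Lambda)$ to the integral and $O(\Lambda+\Delta)$ to the sum.

For (ii), let $Z_i$ be the Riemann error of $F(X'_t)$ on the $i$-th block of cells. It is bounded by $2$, and it is centered because the $X'_t$ are identically distributed. On the event of Lemma 11, the variation bound gives $|Z_i|\le\Delta$. Clipping $Z_i$ to $[-\Delta,\Delta]$ therefore changes its mean negligibly. Apply Hoeffding's inequality to the clipped variables. The initial blocks contribute $O(\Lambda\Delta)$. ∎

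If $F$ is bounded everywhere, then $m_F=\mathbb Ef(t)+\eta$ for $t\in[\Lambda,T]$.

We also need polynomial approximation. The functions $x\mapsto\sqrt{(2\gamma)^m/m!}\;x^me^{-\gamma x^2}$, $m\ge0$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Hence every $f\in\mathcal H$ is entire, with $|f(\zeta)|\le\|f\|_{\mathcal H}\,e^{2\gamma|\zeta|^2}$. By Cauchy's estimates on $|\zeta|=\sqrt p$, its Taylor polynomial of degree $p$ has error at most $(c/\sqrt p)^p\|f\|_{\mathcal H}$ on $[0,A]$. With our choice of $p$, this is negligible, while $c^p=T^{o(1)}$.

Covering a ball in dimension $O(p)$ with mesh $\exp(-\log^2T)$ now gives a deterministic set $\mathcal N$ of $\exp(O(\log^3T))$ parameters. Their interactions are polynomials of degree at most $p$, and every $\theta\in\Omega$ is at negligible $|\cdot|$-distance from $\mathcal N$.

**Lemma 13.** *Uniformly over $\theta,\theta'\in\Omega$, with predictors $u_\theta$ and $u_{\theta'}$,*

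$$R\big[\varphi_\omega(u_\theta)-\varphi_\omega(u_{\theta'})\big]\prec\sqrt T\,\min(\Delta,\sqrt\Delta)\,|\theta-\theta'|+\eta.$$

*Proof.* Since $|Rf|\le2T\|f\|_\infty$ for each component, it suffices to treat $\theta,\theta'\in\mathcal N$. With $v=u_\theta-u_{\theta'}$, the function in brackets is $\int_0^1\sigma(u_{\theta'}+sv)\,v\,\mathrm ds$.

Consider an interval as in Lemma 12(ii). It meets $O(V)$ pieces. On each of them, $u_{\theta'}+sv$ is a polynomial with at most $p$ intervals of monotonicity. Thus $\sigma(u_{\theta'}+sv)$ has variation $O(Vp)$, whatever $\omega$ is. Likewise, $v$ has supremum $O(V)|\theta-\theta'|$ and variation $O(Vp)|\theta-\theta'|$.

The function in brackets therefore has supremum and variation $O(V^2p)|\theta-\theta'|$. After normalization, apply Lemma 12(i) if $\Delta>1$, and Lemma 12(ii) otherwise. ∎

Cut each $U_{j\ell}$ into $2p+1$ equal intervals, and call the $p+1$ odd-numbered ones *bins*. Consider the following $O(p)$ *kinds* of events:

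- for each $j$, events of type $j$ with empty window;
- for each $j$, $\ell$ and bin of $U_{j\ell}$, events of type $j$ whose window holds a single event, of type $\ell$, with lag in that bin.

**Lemma 14.** *W.h.p., there are at least $cT/(p\Lambda)$ events of each kind. Moreover, uniformly over $\theta\in\Omega$,*

$$T|\theta-\bar\theta|^2\prec L(\theta)-L(\bar\theta)+\eta.$$

*Proof.* Let $s_i=2i\Lambda$. The process $N[s_i-\Lambda]$ has an empty window at $s_i$ with probability at least $c$. Given this, with probability at least $c$, its next event has a prescribed type $\ell$ and occurs before $s_i+1$. By (H2) and boundedness of $g^*$, the event after that has type $j$ and lag in a prescribed bin with conditional probability at least $c/p$. These trials use disjoint parts of the Poisson measures. Chernoff's bound and Lemma 11 prove the first claim.

Take one point $x_i$ in each bin, so that $|x_i-x_m|\ge c|i-m|/p$. The $i$-th Lagrange basis polynomial is bounded on $[0,A]$ by $(cp)^p/(i!\,(p-i)!)$, and these bounds sum to at most $c^p$. By Taylor approximation, every difference $f$ of two interaction functions from $\Omega$ satisfies

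$$\sup_{[0,A]}|f|\le c^p\max_i|f(x_i)|+\eta.\tag{8}$$

Form $cT/(p\Lambda)$ disjoint groups, each containing one event of every kind. At these events, the predictor equals $\mu_j$ or $\mu_j+g_{j\ell}(x_i)$. By (8), each group satisfies $|\theta-\bar\theta|\le c^p\max_n|u_n-\bar u_n|+\eta$, where the maximum is over the group.

We may assume that $L(\theta)<\infty$. At these events, the predictors then lie in $(0,2B+C]$, so $\chi(u_n/\bar u_n)\ge c(u_n-\bar u_n)^2$. Sum over the groups and use (3). ∎

**Lemma 15.** *Assume also (H3), and let $s=T^{-1/2}$. Then*

$$\int\frac1{|u^*|+s}\prec T,\qquad|\bar\theta-\theta^*|\prec s,\qquad\max_n\frac1{\bar u_n}\prec\sqrt T.$$

*Proof.* By (H3), the bounded function $s/(|u^{*(j)}(t)|+s)$ has mean $O(s\log T)$. Lemma 12(i) gives the first claim.

We use the following standard fact. If $\lambda$ is the intensity of $N$, and $\xi\ge0$ is predictable with $\int\xi\lambda<\infty$ almost surely, then

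$$\mathbb E\Big[\prod_n\xi^{(j_n)}(t_n)\,\exp\int(1-\xi)\lambda\Big]\le1,\tag{9}$$

because the variable is the terminal value of a nonnegative local martingale started at $1$.

Raise all baselines in $\mathcal N$ by $T^{-2}$. W.h.p., some resulting parameter $\vartheta$ has its predictor between $\bar u$ and $\bar u+2T^{-2}$, so that $L(\vartheta)\le L(\bar\theta)+1$. For each fixed $\vartheta$, apply (9) to the ratio of its intensity to $\lambda$ on $\{\lambda>0\}$. This gives $\mathbb E\exp(L(\theta^*)-L(\vartheta))\le1$. By Markov's inequality and a union bound, $L(\theta^*)-L(\bar\theta)\prec1$. Lemma 14 yields the second claim.

Let $\theta^s$ be $\theta^*$ with baselines raised by $s$. It lies in $\Omega$ for large $T$. Applying (9) with $\xi=u_+^*/(u^*_++s)$ gives, w.h.p.,

$$\begin{aligned}L(\theta^s)-L(\theta^*)&\le\log^2T+\int\Big[(u^*+s)_+-u_+^*-\frac{su_+^*}{u_+^*+s}\Big]\\&\le\log^2T+\int\frac{s^2}{|u^*|+s}.\end{aligned}$$

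Thus $L(\theta^s)-L(\bar\theta)\prec1$. By (3), $\max_n\chi((u_n^*+s)/\bar u_n)\prec1$. Since $u_n^*>0$ almost surely and $\chi(x)\ge x/2-1$, the third claim follows. ∎

### Proof of Proposition 4

By Lemma 14, w.h.p. the span defining $\Omega_\parallel$ for the pair $(j,\ell)$ contains $k(\cdot,x_i)$ for one point $x_i$ in each bin. Hence $h_{j\ell}-h_{j\ell}^\parallel$ vanishes at these points, and (8) proves the first claim.

By Proposition 1, $\max_n1/\bar u_n\prec T$. A negligible change of the predictors therefore changes $L(\bar\theta)$ negligibly, which proves the second. ∎

### Proof of Proposition 5

By (2), $L_{M,\omega}$ is $(dT+N_T\omega)$-Lipschitz for the supremum norm of the predictors. Proposition 4 then shows that, for either choice of feasible set, w.h.p.

$$L_{M,\omega}(\hat\theta)\le L_{M,\omega}(\bar\theta)+\eta.$$

By convexity, the same holds for every $\theta$ in the segment $[\bar\theta,\hat\theta]$.

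Consider such a $\theta$, and let $\mathcal E(\theta)=L(\theta)-L(\bar\theta)$. Suppose that

$$\omega\min_n\min(u_n,\bar u_n)\ge T^{\varepsilon/2}.\tag{10}$$

Then the event terms of $L$ and $L_{M,\omega}$ differ negligibly at $\theta$ and at $\bar\theta$. As in (5),

$$\mathcal E(\theta)\le R[\varphi_\omega(\bar u)-\varphi_\omega(u)]+\int r(\bar u)+\eta.$$

By Lemmas 13 and 14, the first term is $\prec\min(\Delta,\sqrt\Delta)\sqrt{\mathcal E(\theta)}+\eta$. Therefore

$$\mathcal E(\theta)\prec\min(\Delta^2,\Delta)+\int r(\bar u).\tag{11}$$

(i) By Proposition 1, (10) holds w.h.p. for $\theta=\hat\theta$. Since $\int r(\bar u)\le dT/\omega$, the claim follows from (11).

(ii) The function $L$ is continuous along the segment, with values in $(-\infty,\infty]$. We may thus choose $\theta$ with $\mathcal E(\theta)=\min(\mathcal E(\hat\theta),1)$. By (3), $\chi(u_n/\bar u_n)\le1$, so $u_n\ge e^{-2}\bar u_n$. Lemma 15 then gives (10) w.h.p.

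Let $s=T^{-1/2}$. The function $r(\bar u)$ is negligible where $|\bar u|>s$. Where $|\bar u|\le s$, Lemma 15 gives $|u^*|\prec s$. The measure of this set is therefore $\prec s\int(|u^*|+s)^{-1}\prec\sqrt T$, and $\int r(\bar u)\prec\sqrt T/\omega$.

Now (11) gives $\mathcal E(\theta)\prec\Delta^2+\sqrt T/\omega\le2T^{-\varepsilon}$. So $\mathcal E(\theta)<1$ w.h.p., which means that $\mathcal E(\theta)=\mathcal E(\hat\theta)$. The bound on $|\hat\theta-\theta^*|$ follows from Lemmas 14 and 15. ∎

## D Proofs of Propositions 6 and 7

Let $\mathcal E=L(\hat\theta)-L(\bar\theta)$.

### Proof of Proposition 6

For $d=1$, write $f=\mu+b+h$. Then

$$L(\theta)=\mu-\log\mu+F(f),\qquad F(f)=2\int_0^1f_+-\log f(1).$$

(i) Take $d=1$, $B=2$ and $C=1/20$, so that $|h|\le1/20$. For fixed $h$, $F$ is minimized over the constant $\mu+b$ when $f(1)=1/2$. Hence every minimizer has $\bar\mu=1$ and $\bar f\ge2/5$. It is transversal, and $(\bar\mu,\bar b)$ is interior to the box.

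For large $M$ and $\omega$, $(\hat\mu,\hat b)$ is interior as well. Stationarity in the direction $(\mu,b)=(1,-1)$ gives

$$\frac1{\varphi_\omega(\hat\mu)}=\Delta\big(\lfloor M/3\rfloor+1\big)\ge1+\frac1M.$$

Thus $\hat\mu\le M/(M+1)$, and $\mathcal E\ge\chi(\hat\mu)\ge cM^{-2}$.

(ii) Take $d=1$. First minimize $F(h)$ over $\|h\|\le C$. As in Lemma 9, the minimizer $h_0$ is unique, has norm $C$, and is a positive multiple of

$$\frac{k(\cdot,1)}{h_0(1)}-2\int_0^1a(y)k(\cdot,y)\,\mathrm dy,$$

where $0\le a\le1$ and $a=1$ on $\{h_0>0\}$. Since $k(x,y)/k(x,1)=e^{1-y^2-2x(1-y)}$, the ratio $h_0/k(\cdot,1)$ has a positive derivative.

Suppose that $h_0(0)\ge0$. Then $a=1$ almost everywhere, so $h_0$ lies in a fixed two-dimensional space of analytic functions. Also $\int_0^1h_0\le1/2$, because shrinking $h_0$ cannot decrease $F$. By equivalence of norms, this bounds $C$. Hence, for $C$ large, $h_0$ has exactly one zero in $[0,1]$, which is interior and simple. Fix such a $C$.

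As $B\to0$, the functions $\bar f$ of all minimizers of $L$ converge to $h_0$ in $C^1([0,1])$, by weak compactness and uniqueness of $h_0$. Fix $B$ so small that all minimizers are transversal and each $\bar f$ has exactly one zero.

Work along a subsequence as in Appendix B, and let $x_0$ be the zero of $\bar f$. By Lemma 9 and (3),

$$\|\hat h-\bar h\|+\|\hat f-\bar f\|_\infty\le c\sqrt{\mathcal E}.$$

The functions $\bar h$, $k(\cdot,x_0)$ and $\partial_2k(\cdot,x_0)$ are Gaussian convolutions of linearly independent compactly supported distributions, the first of which has an atom at $1$. They are therefore linearly independent. So there is $\psi\in\mathcal H$ with $\langle\psi,\bar h\rangle=0$, $\psi(x_0)=0$ and $\psi'(x_0)=1$. Set

$$D(f)=2\int_0^1\mathbf 1_{f>0}\,\psi-\frac{\psi(1)}{f(1)}.$$

Then $D(\bar f)=\langle G_h,\psi\rangle=0$, and $D(\hat f)=O(\sqrt{\mathcal E})$ because the zero is simple. Also $\langle\hat G,\psi\rangle=O(\sqrt{\mathcal E})$, because $\hat G$ is a bounded multiple of $\hat h$.

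On the other hand, $\sigma(\hat f)\psi$ has uniformly bounded variation, since $\hat f$ is monotone near $x_0$ and bounded away from zero elsewhere. Hence

$$\langle\hat G,\psi\rangle=D(\hat f)+2\int_0^1r'(\hat f)\psi+O(\Delta+e^{-c\omega}).$$

Apply (6) with $u=\hat f$ and $v=\psi$. Here $W''$ is bounded and $W'(0)\to\bar f'(x_0)^{-2}$. Since $r'$ is odd and $\int_{\mathbb R}xr'(x)\,\mathrm dx=-\pi^2/(6\omega^2)$,

$$\int_0^1r'(\hat f)\psi=-\frac{\pi^2+o(1)}{6\,\bar f'(x_0)^2\,\omega^2}.$$

As $\Delta=O(\omega^{-3})$, we obtain $\sqrt{\mathcal E}\ge c\,\omega^{-2}$.

(iii) Take $d=2$, with the first event of type $1$ and the second of type $2$. Let $B=4/7$ and $C=1/20$, so that

$$\frac32<\frac1{B+C}<\frac1{B-C}<2.$$

The approximate criterion is strictly increasing in $b_{22}$, so $\hat b_{22}=-B$. Suppose that $\omega\hat\mu_2\to0$ along a subsequence. The three pieces then contribute at most $1/2$, $1$ and $0$ to $\partial_{\mu_2}L_{M,\omega}(\hat\theta)$, up to $o(1)$. The event contributes at most $-1/(B+C)+o(1)$. The derivative is thus negative, which contradicts optimality. Hence $\hat\mu_2\ge c/\omega$.

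It follows that $\partial_{b_{21}}L_{M,\omega}(\hat\theta)<\partial_{\mu_2}L_{M,\omega}(\hat\theta)\le0$, so $\hat b_{21}=B$. With the other coordinates fixed at $\hat\theta$, the slope of $L$ in $\mu_2\ge0$ is then at least $2-1/(B-C)>0$. Lowering $\hat\mu_2$ to $0$ gives $\mathcal E\ge c\hat\mu_2\ge c/\omega$. ∎

### Proof of Proposition 7

(i) Let $j$ be given by (H4), and consider this component only. Set $s=T^{-\varepsilon/4}/\omega$. On the event $\{\mathcal E<T^{1-\varepsilon}/\omega^2\}$, Lemmas 14 and 15 give $|\hat\theta-\theta^*|\prec T^{-\varepsilon/2}/\omega$. Up to a negligible probability, we then have $\hat u\ge u^*-s$ and $\hat\mu_j>0$. Since $\sigma$ increases and $w$ decreases,

$$0\ge\partial_{\mu_j}L_{M,\omega}(\hat\theta)\ge Z:=Q\sigma(u^*-s)-\sum_{n:j_n=j}w(u_n^*-s).$$

It suffices to show that $Z>0$ w.h.p.

By (2), $w(x-s)\le4/(x+1/\omega)$ for $x>0$ and large $T$. The sum in $Z$ minus its compensator $\int u_+^*w(u^*-s)$ is a martingale. Its jumps are at most $\omega\le\sqrt T$, and its predictable variation is at most $16\int(|u^*|+T^{-1/2})^{-1}\prec T$ by Lemma 15. By Bernstein's inequality for martingales, it is $\prec\sqrt T$.

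Define the bounded function

$$\xi(x)=\sigma(x-s)-x_+w(x-s)=w(x-s)\big(\varphi_\omega(x-s)-x_+\big).$$

Lemma 12(i) now gives $Z-T\,\mathbb E\xi(u^*(T))\prec\sqrt T$.

We have $\xi(x)\ge0$ for $x\le0$, and $\varphi_\omega(x-s)-x\ge r(x)-s$ for $x>0$. By (2),

$$\xi(x)\ge c\,\mathbf 1_{0<x\le1/\omega}-\frac{4s}{|x|+1/\omega}.$$

Assumptions (H3) and (H4) yield $\mathbb E\xi(u^*(T))\ge c/\omega-O(s\log T)\ge c/(2\omega)$. As $T/\omega\ge T^{1/2+\varepsilon}$, we conclude that $Z>0$ w.h.p.

(ii) Assumptions (H1) to (H3) hold with $g^*=0$. By Proposition 5(i) and Lemmas 14 and 15, both $|\hat\theta-\theta^*|$ and $|\bar\theta-\theta^*|$ are $\prec T^{-1/2}$. So w.h.p. both predictors lie in $[\mu^*/2,2\mu^*]$, and $|\hat b|,|\bar b|\le C+o(1)<B$.

Let $\nu(t)$ count the events in the window of $t$. Subtracting the two stationarity equations in $b$ gives

$$R\nu=\sum_n\nu(t_n)\Big(\frac1{\hat u_n}-\frac1{\bar u_n}\Big)+\eta.$$

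By the Cauchy–Schwarz inequality and (3),

$$(R\nu)^2\le c\,\mathcal E\sum_n\nu(t_n)^2+\eta,\tag{12}$$

and the last sum has expectation $O(T)$.

Finally, $R\nu=\sum_n\zeta(t_n)$, where

$$\zeta(t)=\Delta\,\#\{m<M:\ t<m\Delta\le t+A\}-\min(A,T-t).$$

We have $|\zeta|\le2\Delta$. On $[0,T-A)$, the function $\zeta$ is $\Delta$-periodic, with mean zero and mean square $\Delta^2\{A/\Delta\}(1-\{A/\Delta\})\ge3\Delta^2/16$. Thus $R\nu$ has mean $O(\Delta)$ and variance of order $T\Delta^2$. By Lindeberg's theorem, it is asymptotically normal after standardization. Hence $(R\nu)^2/(T\Delta^2)$ is bounded away from zero in probability, and (12) proves the claim. ∎
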